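# Spike Statistics of Noisy Integrate-and-Fire Neurons Determine Excitatory Input Synchrony and Shared Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neurons may fire together because their afferents overlap, or because those afferents fire in synchronous volleys. We prove that for leaky integrate-and-fire neurons the output spikes suffice to separate and quantify the two causes. The input is Gaussian white noise of positive intensity plus a Poisson train of instantaneous excitatory volleys, whose amplitude distribution is unknown and has no prescribed form. Voltages are measured from threshold, in units of the distance between reset and threshold.

First, if the mean amplitude is finite, the interspike interval distribution of one neuron determines the rate and the entire amplitude distribution of its volleys. It also determines the membrane time constant, refractory period, mean drive and noise intensity. Second, consider two uncoupled, possibly different neurons with positive refractory periods, bounded volleys and background noises that are not perfectly correlated or anticorrelated. The joint law of their spike trains determines the background correlation and the full joint distribution of volley amplitudes. These are uniqueness theorems for exact distributions. They give no error bounds for finite recordings.

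## Author summary

An extracellular electrode sees the spikes of a few cells and almost none of the thousands of afferents that drive them. Claims about synchronous assemblies upstream therefore assume that the output of a neuron retains enough information about its input. This is not obvious, because a neuron does not report subthreshold events and its reset erases the size of suprathreshold ones. We show that, in a standard model with noisy background and excitatory volleys, the statistics of the input nevertheless survive. One spike train fixes how often volleys of each size arrive. Two spike trains from refractory cells with bounded volleys also fix which volleys the cells have in common and how much of their background is shared.

## 1 Introduction

Precisely coincident spikes have been read as a signature of cell assemblies [2] and as a by-product of overlapping connectivity [3]. Schultze-Kraft, Diesmann, Grün and Helias [1] made this dispute concrete by asking whether observed synchrony needs synchronous input or follows from shared afferents alone. They drove two leaky integrate-and-fire (LIF) neurons with a multiple interaction process [4] and traded shared input against volleys at fixed input covariance. The output correlation changed markedly. In contrast to the Gaussian case [5], it could even exceed the input correlation.

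This settles that the two causes act differently. An experimenter, however, faces the inverse problem. The working point, the cellular parameters and the volley sizes are all unknown, and a change in one might be compensated by changes in the others. If two different inputs produced the same spike statistics, no amount of data could decide between them.

Existing inverse results either observe more or allow fewer unknowns. The sizes of synchronous events can be inferred when the summed activity of the population is observed [6], and higher-order input correlations can be detected in the membrane potential [7]. From output spikes, the rate and coefficient of variation determine the two parameters of a white noise input when the neuron is known [8]. Exit times determine a coefficient of a diffusion under partial prior knowledge [9]. A Lévy process is determined by its upward space-time Wiener–Hopf factor [10], which involves passage over all levels. We know of no earlier theorem that recovers an arbitrary jump distribution from the intervals of a neuron, or the joint input of a pair from its spikes.

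Here we prove both, for excitatory volleys on a white noise background. Exact interval statistics are classical for white noise [11], and are known for exponentially distributed amplitudes [12] and for general inhibitory ones [13]. We start instead from the scale functions of processes with one-sided jumps, developed for level-dependent drift by Czarna et al. [14]. Our resolvent formula has the same form as theirs. Fractional integrals of a stationary law were used in a related ruin problem by Loeffen and Patie [15]. One step of our proof follows the approach of Yurko and Buterin to recovering a convolution kernel from a spectrum [16, 17].

Section 2 introduces the model and states the theorems. Section 2.1 splits the interval distribution into parts of different growth, and Section 2.2 uses this to identify the input of one neuron. Sections 2.3 to 2.5 treat the pair. Section 3 discusses the mechanism and the limitations.

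## 2 Results

Spike times cannot reveal the origin or the unit of the voltage scale. We therefore describe each neuron by $X=(V_\theta-V)/(V_\theta-V_r)$, where $V$ is its potential, $V_\theta$ its threshold and $V_r$ its reset. Between spikes, neuron $i=1,2$ obeys

$$dX_i=\gamma_i(m_i-X_i)\,dt+\sqrt{2D_i}\,d\xi_i-dS_i, \tag{1}$$

with $\gamma_i>0$, $D_i>0$ and $m_i\in\mathbb R$. When $X_i\le0$ the neuron fires, and $X_i$ is held at $1$ for a refractory period $\tau_i\ge0$.

The standard Brownian motions $\xi_1,\xi_2$ represent the asynchronous background, including all inhibition. Their correlation coefficient $c$ measures shared input. The volleys $(S_1,S_2)$ form an independent compound Poisson process. Events with amplitudes $J=(J_1,J_2)$ arrive at rate $\Pi(dJ)$, where $\Pi$ is a finite measure on $[0,\infty)^2\setminus\{0\}$. We write $\Lambda_i$ for the $i$-th marginal of $\Pi$ restricted to $(0,\infty)$.

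Volleys private to one neuron lie on the axes. The multiple interaction process of [1] corresponds to a binomial distribution on the diagonal. Without thresholds, and for bounded volleys, the stationary covariance of the potentials is

$$\frac{1}{\gamma_1+\gamma_2}\Big(2c\sqrt{D_1D_2}+\int J_1J_2\,\Pi(dJ)\Big). \tag{2}$$

Its two terms are the contributions of shared background and of synchrony.

**Theorem 1.** *Among single neurons (1) with $\gamma,D>0$ and a finite measure $\Lambda$ on $(0,\infty)$ of finite first moment, the interspike interval distribution determines $(\tau,\gamma,m,D,\Lambda)$.*

**Theorem 2.** *Among pairs (1) with $\gamma_i,D_i,\tau_i>0$, $|c|<1$ and $\Pi$ of bounded support, the joint law of the two spike trains on $t>0$ determines $(\tau_i,\gamma_i,m_i,D_i)_{i=1,2}$, $c$ and $\Pi$. The initial state, assumed independent of the subsequent input, need not be known.*

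### 2.1 Isolating the Two Parts of the Interval Distribution

We first consider one neuron and choose the time unit so that $\gamma=1$. Let $\lambda$ be the total mass of $\Lambda$. Unless stated otherwise, functions on $(0,\infty)$ are extended by zero. We write $\Lambda*f=\int f(\cdot-J)\Lambda(dJ)$, denote Laplace transforms by a hat, and let $C$ stand for varying constants.

With $\varrho(x)=e^{-(x-m)^2/2D}$, the generator and its formal adjoint are

$$\mathcal Lf=Df''+(m-x)f'+\Lambda*f-\lambda f,$$

$$\mathcal L^*p=D\big(\varrho\,(p/\varrho)'\big)'+\int p(\cdot+J)\Lambda(dJ)-\lambda p .$$

We will use that

$$\varrho(x+J)\le C\varrho(x)\qquad(x,J\ge0). \tag{3}$$

Let $T$ be the first time that $X\le0$. For bounded $f$ and $s>0$ put

$$Q_tf(x)=\mathbb E_x[f(X_t);T>t],\qquad G_s=\int_0^\infty e^{-st}Q_t\,dt,\qquad w_s(x)=G_s1(x)=\frac{1-\mathbb E_xe^{-sT}}{s}.$$

An interspike interval is distributed as $\tau+T$ with $X_0=1$.

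Conditioning on the first volley shows that $u=G_sf$ is the resolvent, at $s+\lambda$, of the killed Ornstein–Uhlenbeck diffusion applied to the bounded function $f+\Lambda*u$. Hence $u\in C^1[0,\infty)$, $u(0)=0$, $u'$ is locally Lipschitz, and $(s-\mathcal L)u=f$ almost everywhere. Since $u$ is bounded and $(\varrho u')'=O(\varrho)$, integration from infinity gives $|u'(x)|\le C/(1+x)$. Thus $u'$ and $u''$ are bounded. If $f$ is continuous, so is $u''$ on $(0,\infty)$.

*The local part.* For $s\in\mathbb C$ and $y\ge0$, let $W_s(\cdot,y)$ be the continuous function that vanishes for $x\le y$, solves $(\mathcal L-s)W=0$ for $x>y$, and has right derivative $1/D$ at $y$. Write $W_s(x)=W_s(x,0)$.

To construct it, put $s=Dk^2$. The substitution $W=\varrho^{-1/2}g$ gives $g''=k^2g+\mathcal Vg$, where $|\mathcal Vg(x)|\le C\sup_{z\le x}|g(z)|$ on bounded intervals. With the normalization $g'(y)=1$ this is the Volterra equation

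$$g(x)=\frac{\sinh k(x-y)}k+\int_y^x\frac{\sinh k(x-z)}k\,\mathcal Vg(z)\,dz .$$

Iteration gives existence, uniqueness and entire dependence on $s$. For $0\le z\le1$ we have $|k^{-1}\sinh kz|\le Ce^{|\Re k|z}/(1+|k|)$. Gronwall's inequality then yields, uniformly in $k\in\mathbb C$ and $0\le y<x\le1$,

$$\begin{aligned}W_s(x,y)&=\sqrt{\frac{\varrho(y)}{\varrho(x)}}\;\frac{\sinh k(x-y)}{Dk}+O\Big(\frac{e^{|\Re k|(x-y)}}{(1+|k|)^2}\Big),\\ \partial_xW_s(x,y)&=\sqrt{\frac{\varrho(y)}{\varrho(x)}}\;\frac{\cosh k(x-y)}{D}+O\Big(\frac{e^{|\Re k|(x-y)}}{1+|k|}\Big).\end{aligned} \tag{4}$$

The same estimates, with the same $k$, hold for $W_{s+1}$, because the shift can be absorbed into $\mathcal V$.

The solution of $(\mathcal L-s)u=f$ with $u(0)=u'(0)=0$ is $\int_0^xW_s(x,y)f(y)\,dy$. For $f=1$ we call it $B_s$. Differentiating its equation shows that

$$B_s'=W_{s+1}. \tag{5}$$

We call a function of $s$ *slow* if it is a quotient of entire functions of order at most $1/2$. Slow functions form a field, and a nonzero slow function has $o(r)$ zeros and poles in $|s|\le r$. By (4), $W_s(x)$, $W_s'(x)$, $B_s(x)$ and their integrals against finite measures on $(0,1]$ are entire of order at most $1/2$.

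**Lemma 1.** *Let $K(s,x)$ be continuous on $\mathbb C\times(0,1]$ and entire in $s$. Suppose that, uniformly,*

$$K(Dk^2,x)=\alpha(x)\cosh kx+O\big(e^{|\Re k|x}/(1+|k|)\big),$$

*where $\alpha$ is bounded, continuous and positive on $(0,1]$. If $f$ is bounded and $\int_0^1K(s,x)f(x)\,dx=0$ for all $s$, then $f=0$ almost everywhere.*

*Proof.* The error term is even and entire in $k$, has exponential type at most $x$, and is square integrable on the imaginary axis uniformly in $x$. By the Paley–Wiener theorem it equals $\int_0^xM(x,y)\cosh ky\,dy$ with $M\in L^2((0,1)^2)$. Uniqueness of the cosine transform gives

$$\alpha(y)f(y)+\int_y^1M(x,y)f(x)\,dx=0 .$$

On each $[\varepsilon,1]$ this is a homogeneous Volterra equation with square integrable kernel, so $f=0$. ∎

*The global part.* Let $Z$ have the stationary law of (1) without threshold. For $\Re v\ge0$ we have $\mathbb Ee^{vZ}=e^{\Phi(v)}$, where $\Phi(0)=0$ and

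$$v\Phi'(v)=mv+Dv^2+\int(e^{-vJ}-1)\Lambda(dJ). \tag{6}$$

Since $Z$ is a Gaussian variable minus an independent nonnegative one, $|e^{\Phi(v)}|\le|e^{mv+Dv^2/2}|$. For $H$ analytic in $\Re v>0$ and polynomially bounded on each half-plane $\Re v\ge\varepsilon$, define

$$p[H](y)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{-vy+\Phi(v)}H(v)\,dv .$$

This function is entire in $y$ and vanishes identically only if $H=0$. Moving the contour to $\Re v=(y-m)/D$ shows that it and its derivatives are $O(y^C\varrho(y))$ as $y\to\infty$. Integration by parts in $v$, using (6), and Fubini's theorem give respectively

$$\mathcal L^*p[H]=p[-vH'],\qquad \int_0^\infty\frac{y^{j-1}}{(j-1)!}\,p[H](y)\,dy=p[v^{-j}H](0)\quad(j\ge1). \tag{7}$$

A function with Gaussian decay on $(0,\infty)$ is determined there by its moments. As $p[H]$ is entire, it follows that

$$p[v^{-j}H](0)=0\ \text{ for all integers }j\ge1\quad\Longrightarrow\quad H=0 . \tag{8}$$

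Set

$$p_s=p[v^{-s}],\qquad P(s)=p_s(0),\qquad R(s)=\frac{P(s+1)}{P(s)} .$$

Then $p_0$ is the density of $Z$ and $\mathcal L^*p_s=sp_s$. For $s>0$ we have $P(s)=\mathbb E[Z^{s-1};Z>0]/\Gamma(s)>0$.

For $u=G_sf$ and $p=p[H]$, integration by parts gives

$$\int_0^\infty pf\,dx=\int_0^\infty u\,(s-\mathcal L^*)p\,dx+Du'(0)\,p(0). \tag{9}$$

The choice $p=p_s$ determines $u'(0)$. Uniqueness for the initial value problem then gives

$$G_sf(x)=\frac{W_s(x)}{P(s)}\int_0^\infty p_sf\,dy-\int_0^xW_s(x,y)f(y)\,dy . \tag{10}$$

In particular,

$$w_s(x)=R(s)\,W_s(x)-B_s(x). \tag{11}$$

Letting $s\to0$ shows that $T$ has finite mean, and for $\Lambda=0$ it recovers Siegert's formula [11]. The next lemma is what allows the terms of (11) to be separated.

**Lemma 2.** *$P$ is entire of order at most $1$ and has $r/2+o(r)$ zeros in $|s|\le r$. All but finitely many of them are simple and are not zeros of $P(s+1)$. In particular, $R$ is not slow.*

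*Proof.* The defining integral gives $|P(s)|\le e^{C|s|\log|s|}$ for large $|s|$.

If $P(s)=0$, then $p=p_s$ is a nonzero solution of $\mathcal L^*p=sp$ with $p(0)=0$. Multiply by $\bar p/\varrho$ and integrate over $(0,\infty)$. The differential part gives $-D\int\varrho\,|(p/\varrho)'|^2\le0$. By (3), the jump part has modulus at most $C\int|p|^2/\varrho$. So all zeros lie within a fixed distance of the negative real axis.

For $\Re s<1$ we may move the contour to the imaginary axis:

$$2\pi P(s)=e^{-i\pi s/2}P_+(s)+e^{i\pi s/2}P_-(s),\qquad P_\pm(s)=\int_0^\infty e^{\Phi(\pm i\omega)}\omega^{-s}\,d\omega . \tag{12}$$

Write $e^{\Phi(i\omega)}=e^{im\omega-D\omega^2/2}\chi(\omega)$. By (6), $|\chi'/\chi|\le2\lambda/\omega$. Let $s=-n-\zeta$, with real $n\to\infty$ and $\zeta$ in a compact set. Put $\omega_n=\sqrt{n/D}$ and $\omega=\omega_n+u$. The integrand of $P_+$, divided by its value at $\omega_n$, is

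$$e^{imu}\cdot\Big[(\omega/\omega_n)^ne^{-D(\omega^2-\omega_n^2)/2}\Big]\cdot\Big[(\omega/\omega_n)^\zeta\,\chi(\omega)/\chi(\omega_n)\Big].$$

The first bracket is at most $e^{-Du^2/2}$ and tends to $e^{-Du^2}$. The second tends to $1$ and is bounded by $\max(\omega/\omega_n,\omega_n/\omega)^C$. On $\omega<\omega_n/2$ the product is exponentially small in $n$, and on the rest dominated convergence applies.

The limit $\int e^{imu-Du^2}du$ is positive, and $P_-$ gives the same limit. Hence, uniformly in $\zeta$,

$$P(-n-\zeta)=A_n\,\omega_n^\zeta\,\big[\cos(\theta_n+\pi\zeta/2)+o(1)\big],$$

with $A_n>0$ and $\theta_n=\pi n/2+\Im\Phi(i\omega_n)$. By Rouché's theorem the distant zeros are simple, and consecutive ones differ by $2+o(1)$. This proves the assertions about $P$. It also shows that $R$ has $r/2+o(r)$ poles in $|s|\le r$, so $R$ is not slow. ∎

### 2.2 Identification of the Input to a Single Neuron

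We now prove Theorem 1. Suppose that two models have the same interval distribution, and mark the quantities of the second by a tilde.

*Time constants.* Since $D>0$, the passage time $T$ can be arbitrarily short. So $\tau$ is the left end of the support of the interval distribution, and the law of $T$ is known. In the original time unit, $(1-\mathbb E_1e^{-sT})/s$ equals $\gamma^{-1}w_{s/\gamma}(1)$, where $w$ belongs to the rescaled model. By (11) and Lemma 2, this function is meromorphic with $r/(2\gamma)+o(r)$ poles in $|s|\le r$, because the factor $W_s(1)$ cancels only $o(r)$ of them. Thus $\gamma=\tilde\gamma$, and we set both to $1$.

*Separating the two parts.* The functions $w_s(1)$ and $\tilde w_s(1)$ coincide, and so do their poles. By Lemma 2, $P$ and $\tilde P$ therefore have the same zeros, apart from finitely many and from simple zeros at which $W_s(1)\tilde W_s(1)=0$. The exceptional zeros have exponent of convergence at most $1/2$.

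By Hadamard's factorization theorem [18], $P/\tilde P$ is thus a slow function times $e^{bs}$ for a constant $b$. Consequently $q=R/\tilde R$ is slow. Equation (11) gives

$$\big(q(s)W_s(1)-\tilde W_s(1)\big)\,\tilde R(s)=B_s(1)-\tilde B_s(1).$$

Since $\tilde R$ is not slow, both sides vanish identically. So $B_s(1)=\tilde B_s(1)$.

*Background and small volleys.* By (4) and (5),

$$B_s(1)\sim\frac{1}{2s}\exp\Big(\sqrt{s/D}+\frac{1-2m}{4D}\Big)\qquad(s\to+\infty).$$

Hence $D=\tilde D$ and $m=\tilde m$.

For absolutely continuous $f$ vanishing on $(-\infty,0]$,

$$(\Lambda*f-\lambda f)(x)=-\int_0^x\Lambda((r,\infty))\,f'(x-r)\,dr . \tag{13}$$

Put $d(r)=(\Lambda-\tilde\Lambda)((r,\infty))$. By (5) and (13),

$$(\mathcal L-s)(B_s-\tilde B_s)(x)=\int_0^xd(r)\,\tilde W_{s+1}(x-r)\,dr .$$

Solving this with zero initial data and evaluating at $1$ gives

$$0=\int_0^1K(s,x)\,d(1-x)\,dx,\qquad K(s,x)=s\int_{1-x}^1W_s(1,y)\,\tilde W_{s+1}(y-1+x)\,dy .$$

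Insert (4) and use

$$2\sinh k(1-y)\,\sinh k(y-1+x)=\cosh kx-\cosh k(2-2y-x).$$

After integration by parts in $y$, the last term contributes $O(e^{|\Re k|x}/(1+|k|))$. So Lemma 1 applies, with

$$\alpha(x)=\frac1{2D}\int_{1-x}^1\sqrt{\frac{\varrho(y)\varrho(0)}{\varrho(1)\varrho(y-1+x)}}\;dy>0 .$$

It follows that $d=0$ almost everywhere on $(0,1)$. By (13), $W_s(1)=\tilde W_s(1)$.

*All volleys.* Equation (11) now gives $R=\tilde R$, so $P(j)=b\tilde P(j)$ for all integers $j\ge1$ and one constant $b$. By (7), all moments of $p_0-b\tilde p_0$ on $(0,\infty)$ vanish. This function has Gaussian decay there and is entire, so it vanishes identically. Both $p_0$ and $\tilde p_0$ are probability densities, whence $b=1$ and $\Phi=\tilde\Phi$. By (6), $\Lambda=\tilde\Lambda$. This proves Theorem 1. ∎

### 2.3 Staggered Release of a Pair

For Theorem 2, suppose that two models of the pair have the same spike train law. By Theorem 1 they share all single-neuron parameters, including $\Lambda_1$ and $\Lambda_2$. It remains to prove that $c=\tilde c$ and that $\delta\Pi=\Pi-\tilde\Pi$ vanishes.

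For $a>0$, let

$$g_a(dx)=\mathbb P_1\big(X_1(a)\in dx,\ T_1>a\big)$$

describe neuron 1 at time $a$ after the end of its refractory period. This subprobability measure is the same in both models. It has no atoms and has a Gaussian tail. Let $\mathbb E^a$ denote integration over (1), without reset, with $X_1(0)$ drawn from $g_a$ and $X_2(0)=1$.

**Lemma 3.** *For every bounded measurable $F$ and every $a>0$, $\mathbb E^aF(T_1,T_2)$ is the same in both models.*

*Proof.* Let $I=(\max(\tau_1-\tau_2,0),\tau_1)$. Consider the first spike of neuron 2 that follows an observed spike of neuron 1 by a lag $\ell\in I$. At this stopping time both neurons are refractory, and neuron 1 will be released $a=\tau_2-\tau_1+\ell>0$ earlier than neuron 2.

Restrict to the event that neuron 1 does not fire again before neuron 2 is released. By the strong Markov property, given $\ell$, the times from that release to the next spikes are distributed as $(T_1,T_2)$ under $\mathbb E^a$. All these quantities are functions of the spike trains. So the claim holds for almost every $a$ with respect to its distribution.

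Every subinterval of $I$ contains $\ell$ with positive probability. Indeed, with positive probability no volley arrives during a given bounded time. Since $|c|<1$, the path $(\xi_1,\xi_2)$ also has positive probability of staying close to any prescribed pair of continuous paths from the origin. We can prescribe paths that take each potential transversally through threshold at a chosen time. The claim therefore holds for a dense set of $a$ in an interval.

Finally, $\mathbb E^aF$ has the form $Q_af(1)$ for neuron 1, with $f$ bounded. In $L^2((0,\infty),\varrho\,dx)$, the generator with Dirichlet boundary condition is a nonpositive self-adjoint operator plus, by (3), a bounded one. So $Q_a$ is an analytic semigroup. The map $a\mapsto Q_af$ is then analytic for $a>0$ with values in the domain of the generator, on which evaluation at $1$ is continuous. The equality thus extends to all $a>0$. ∎

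We next need to know which functions can be invisible to all the measures $g_a$. The following statement concerns one neuron and does not depend on the time unit.

**Lemma 4.** *Let $\Lambda$ have bounded support. Let $f$ be bounded and integrable on $(0,\infty)$, with $Q_af(1)=0$ for all $a>0$. Then $\hat f$ extends to an entire function. If $f$ also has bounded support, then $f=0$ almost everywhere.*

*Proof.* Take $\gamma=1$, and put

$$N(s)=\int_0^\infty p_sf\,dy=p[\hat fv^{-s}](0),\qquad U(s)=\int_0^1W_s(1,y)f(y)\,dy .$$

Since $G_sf(1)=0$, equation (10) gives $W_s(1)N(s)=U(s)P(s)$, first for $s>0$ and then for all $s$. Split $N$ as in (12), with

$$N_\pm(s)=\int_0^\infty\hat f(\pm i\omega)\,e^{\Phi(\pm i\omega)}\,\omega^{-s}\,d\omega .$$

For $\Re s<1$ we obtain two expressions for one analytic function,

$$\Xi=e^{-i\pi s/2}\big(W_s(1)N_+-UP_+\big)=-e^{i\pi s/2}\big(W_s(1)N_--UP_-\big).$$

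Put $z=(1-s)/2$. Using whichever expression has the smaller exponential factor, we find for $\Re z\ge1/2$ that

$$|\Xi|\le Ce^{C\sqrt{|z|}-\pi|\Im z|}\,(2/D)^{\Re z}\,\Gamma(\Re z).$$

In this half-plane $|\Gamma(z)|\ge\Gamma(\Re z)e^{-\pi|\Im z|/2}$ [19, Eq. 5.6.7]. So $\Xi\,(D/2)^ze^{-z}/\Gamma(z)$ is bounded and analytic there, and decays exponentially along the boundary line. Such a function is zero, since a nonzero bounded analytic function has a convergent logarithmic integral on the boundary [18]. Hence

$$N_+(s)=P_+(s)\,N(s)/P(s)\qquad(0<s<1). \tag{14}$$

By (10), $N(s)/P(s)=D(G_sf)'(0)$. This is the limit, as $\varepsilon\to0$, of the Laplace transforms of the measures $\beta_\varepsilon(da)=D\varepsilon^{-1}Q_af(\varepsilon)\,da$. They satisfy

$$\int e^{-a/4}\,|\beta_\varepsilon|(da)\le D\|f\|_\infty\,w_{1/4}(\varepsilon)/\varepsilon\le C .$$

A subsequential vague limit $\beta$ on $[0,\infty)$ obeys the same bound and has $\hat\beta(s)=N(s)/P(s)$ for $s>1/4$. Thus (14) is an equality of Mellin transforms on $1/4<\Re s<1$. Inverting it gives

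$$\hat f(v)=\int e^{-a}\,e^{\Phi(ve^{-a})-\Phi(v)}\,\beta(da) \tag{15}$$

for $v=i\omega$ with $\omega>0$.

Since $\Lambda$ has bounded support, $\Phi$ is entire, and so is the right side of (15). The left side is analytic in $\Re v>0$ and continuous up to the boundary. The two sides therefore agree in that half-plane, which proves the first claim.

On the real axis $\Phi$ is convex and bounded below, so $\Phi(ve^{-a})\le\max(0,\Phi(v))\le\Phi(v)+C$. By (15), $\hat f$ is bounded on the real axis. It is also bounded on the imaginary axis. If $f$ has bounded support, $\hat f$ has exponential type, and the Phragmén–Lindelöf principle in each quadrant makes it constant. The constant is $\hat f(+\infty)=0$. ∎

### 2.4 Identification in the Short Time Limit

From now on $\gamma_2=1$, and the symbols of Section 2.1 refer to neuron 2. For $\varphi$ in the linear span of the functions $w_s$, $s>0$, define

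$$I_\varphi(t)=\mathbb E^a\big[\varphi(X_2(t))\mathbf 1_{T_2>t}-\varphi(1)\,;\ T_1\le t\big].$$

The variable $w_s(X_2(t))\mathbf 1_{T_2>t}$ is the conditional expectation of $\int_0^\infty e^{-sr}\mathbf 1_{T_2>t+r}\,dr$ given the past at time $t$. By Lemma 3, $I_\varphi$ is thus the same in both models.

We expand it as $t\to0$ according to the number of volleys in $[0,t]$. Two or more volleys contribute $O(t^2)$. By the analyticity established in Lemma 3, the event $T_1\le t$ has mass $\mathbb P_1(a<T_1\le a+t)=O(t)$.

*Order $t$: the volleys.* The function $\varphi$ is bounded and Lipschitz on $\mathbb R$. Without a volley, the difference in $I_\varphi$ is $O(\sqrt t)$ in $L^4$, so by Hölder's inequality it contributes $O(t^{5/4})$. With one volley $J$, in the limit neuron 1 fires exactly when $X_1(0)\le J_1$, and neuron 2 moves to $1-J_2$. Dominated convergence gives

$$\lim_{t\to0}\frac{I_\varphi(t)}t=\int g_a((0,J_1])\,\big[\varphi(1-J_2)-\varphi(1)\big]\,\Pi(dJ).$$

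The term with $\varphi(1)$ involves $\Pi$ only through $\Lambda_1$. So the function

$$f(x)=\int_{J_1\ge x}\varphi(1-J_2)\,\delta\Pi(dJ)$$

integrates to zero against every $g_a$. It is bounded and has bounded support. Lemma 4 for neuron 1, with left continuity, gives $f(x)=0$ for all $x>0$.

Fix $x>0$. Restrict $\delta\Pi$ to $\{J_1\ge x,\ J_2<1\}$, and let $\nu$ be its image on $(0,1]$ under $J\mapsto1-J_2$. We have shown that $\int w_s\,d\nu=0$, which by (11) reads $R(s)\int W_s\,d\nu=\int B_s\,d\nu$. Since $R$ is not slow,

$$0=\int W_s\,d\nu=\int_0^1W_s'(y)\,\nu([y,1])\,dy\qquad\text{for all }s .$$

Lemma 1 and (4) give $\nu=0$. Thus $\delta\Pi$ vanishes on $\{J_1>0,\ J_2<1\}$. Exchanging the neurons, it also vanishes on $\{J_2>0,\ J_1<1\}$. Since $\Lambda_1$ and $\Lambda_2$ are shared, we conclude that

$$\delta\Pi\text{ is carried by }[1,\infty)^2\text{ and has zero marginals.} \tag{16}$$

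In particular, the total volley rate $|\Pi|$ is the same in both models.

*Order $t^{3/2}$: the shared background.* We can choose $\varphi$ with $\varphi'(0+)=0$ and $\varphi'(1)=1$. Otherwise $w_s'(1)=b\,w_s'(0)$ for a constant $b$. That would mean $R(s)\,(W_s'(1)-b/D)=W_{s+1}(1)$, and $R$ would be slow.

This $\varphi$ has a bounded Lipschitz derivative on all of $\mathbb R$, and $|\varphi(x)|\le C\max(x,0)^2$. Condition on one volley $J$ in $[0,t]$, or on none, in which case we put $J=0$. Taylor's formula gives

$$\varphi(X_2(t))\mathbf 1_{T_2>t}=\varphi(1-J_2)+\sqrt{2D_2}\,\varphi'(1-J_2)\,\xi_2(t)+\varepsilon_t, \tag{17}$$

with $\|\varepsilon_t\|_{L^4}=O(t)$ uniformly in $J$ and in the volley time. The indicator does not affect this estimate. Jumps are downward, so on $T_2\le t$ the value $X_2(t)$ is at most the oscillation of the continuous part of the path, which is $O(\sqrt t)$ in every $L^p$.

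With one volley, the three terms of (17) contribute to $I_\varphi-\tilde I_\varphi$ as follows.

- The first, together with $-\varphi(1)$, contributes zero by (16). Indeed, $\varphi(1-J_2)=0$ for $J_2\ge1$, and the conditional mass of $T_1\le t$ depends only on $J_1$ and the parameters of neuron 1.
- The second contributes $o(t^{3/2})$. Indeed, $\mathbf 1_{T_1\le t}-\mathbf 1_{X_1(0)\le J_1}\to0$ in $L^2$, and $\xi_2$ is independent of $X_1(0)$.
- The third contributes $O(t^2)$.

Without a volley, $\varepsilon_t$ contributes $O(t^{7/4})$ by Hölder's inequality. Since $\xi_2-c\xi_1$ is independent of $\xi_1$, we arrive at

$$0=I_\varphi(t)-\tilde I_\varphi(t)=(c-\tilde c)\sqrt{2D_2}\,e^{-|\Pi|t}\,\psi(t)+o(t^{3/2}). \tag{18}$$

Here $\psi(t)=\mathbb E^a[\xi_1(t);T_1\le t]$ is computed without volleys after time $0$, and is the same in both models. By optional stopping we may replace $\xi_1(t)$ by $\xi_1(T_1)$. Equation (1) and Hölder's inequality then give

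$$\sqrt{2D_1}\,\psi(t)=-\mathbb E^a[X_1(0);T_1\le t]+O(t^{7/4}).$$

The measure $g_a$ dominates a positive multiple of the killed Ornstein–Uhlenbeck transition density, which has positive slope at $0$ by Hopf's boundary lemma. So $g_a([\sqrt t,2\sqrt t])\ge t/C$. From this interval the diffusion reaches $0$ by time $t$ with probability bounded below. Hence $\psi(t)\le-t^{3/2}/C$ for small $t$, and (18) gives $c=\tilde c$.

### 2.5 Identification in the Limit of Large Distance from Threshold

It remains to treat volleys that take both neurons from reset past threshold. The idea is that a neuron started far from threshold acts as a linear filter of its input. Let $Y$ solve (1) for $i=1$, with $Y(0)=0$ and no threshold, and let $X_2(0)=1$.

**Lemma 5.** *For every $t>0$, the measure $\mathbb P(Y(t)\in dy,\ T_2>t)$ is the same in both models.*

*Proof.* Started from $x$, neuron 1 has $X_1(t)=xe^{-\gamma_1t}+Y(t)$. On $[0,t]$, $|Y|$ is at most twice the maximal modulus of its driving Lévy process. That process has all exponential moments, so Doob's inequality gives, for every $K>0$,

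$$\mathbb P_x(T_1\le t)\le2\exp\big(C_Kt-Kxe^{-\gamma_1t}\big). \tag{19}$$

Let $h(x)=\mathbb E_xe^{-4\gamma_1T_1}$, with $h=1$ on $x\le0$. Taking $t=(\log x)/(2\gamma_1)$ in (19) gives $h(x)=O(x^{-2})$. Taking $t=(\log x)/\gamma_1$ gives $h(x)\ge x^{-4}\,\mathbb P(Y(t)\le-1)\ge x^{-4}/C$ for large $x$.

Thus $\hat h(v)=\int_0^\infty e^{-vx}h(x)\,dx$ is bounded for $v>0$ and has abscissa of convergence $0$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence [20]. Boundedness excludes a pole, so $\hat h$ has no meromorphic extension to a neighborhood of $0$.

Now fix $t$. Let $\nu$ be the difference of the two measures in the lemma, and note that $|\nu|$ has all exponential moments. Let $f(x)$ be the difference between the models of

$$\mathbb E_{x,1}\big[e^{-4\gamma_1(T_1-t)};\ T_1>t,\ T_2>t\big].$$

By the Markov property and (19), for every $K$,

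$$f(x)=\int h(xe^{-\gamma_1t}+y)\,\nu(dy)+O(e^{-Kx}).$$

So $f$ is bounded and integrable. By Lemma 3 it integrates to zero against every $g_a$, and by Lemma 4 $\hat f$ is entire. Integrate the identity

$$\int_0^\infty e^{-vz}h(z+y)\,dz=e^{vy}\,\hat h(v)-\int_0^ye^{v(y-u)}h(u)\,du$$

against $\nu$. The left side and the last term then extend to entire functions, and hence so does $\hat h(v)\int e^{vy}\nu(dy)$. If $\nu\ne0$, this would make $\hat h$ meromorphic at $0$. Therefore $\nu=0$. ∎

We now recover $\Pi$ one moment at a time. For $j\ge1$, let $\Pi_j$ be the second marginal of $J_1^j\,\Pi(dJ)$, a measure on $[0,\infty)$. For $s>0$ and bounded continuous $g$, put

$$\mu_n(g)=\mathbb E\int_0^{T_2}e^{-st}\,Y(t)^n\,g(X_2(t))\,dt .$$

The functional $\mu_0(g)=G_sg(1)$ is the same in both models. By Lemma 5, so is every number $\mu_n(1)$.

For $n\ge1$ let $u=G_{s+n\gamma_1}g$. The process $e^{-st}Y^nu(X_2)$ vanishes at $t=0$ and at $t=T_2$, so Dynkin's formula gives

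$$\begin{aligned}\mu_n(g)={}&n\gamma_1m_1\,\mu_{n-1}(u)+n(n-1)D_1\,\mu_{n-2}(u)+2nc\sqrt{D_1D_2}\,\mu_{n-1}(u')\\&+\sum_{j=1}^n(-1)^j\binom nj\mu_{n-j}(\Pi_j*u).\end{aligned} \tag{20}$$

Its use is justified because $u,u',u''$ are bounded and the moments of $Y(t)$ are bounded in time. The second term is absent for $n=1$.

Suppose that $\Pi_j=\tilde\Pi_j$ for $1\le j<n$. Since $c=\tilde c$, the recursion gives $\mu_j=\tilde\mu_j$ for $j<n$. Put $\kappa=n\gamma_1$ and $\nu=\Pi_n-\tilde\Pi_n$. Taking $g=1$ in (20) and subtracting the two models gives $G_s(\nu*w_{s+\kappa})(1)=0$.

By (16), $\nu*w_{s+\kappa}$ vanishes on $(0,1]$, so the last term of (10) drops out. The zeros of $W_s(1)$ are isolated, and therefore, for all $s>0$,

$$0=\int_0^\infty p_s\,(\nu*w_{s+\kappa})\,dy=\int_0^\infty w_{s+\kappa}\;p[\hat\nu v^{-s}]\,dy . \tag{21}$$

Let $\eta(v)=\int_0^1r^{\kappa-1}\hat\nu(rv)\,dr$. It is bounded and analytic in $\Re v>0$, and $\kappa\eta+v\eta'=\hat\nu$. By (7),

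$$(s+\kappa-\mathcal L^*)\,p[\eta v^{-s}]=p[\hat\nu v^{-s}].$$

Apply (9) at $s+\kappa$, with $u=w_{s+\kappa}$ and $p=p[\eta v^{-s}]$. Using (21), we get

$$p[\eta v^{-s-1}](0)=R(s+\kappa)\;p[\eta v^{-s}](0).$$

Hence $p[\eta v^{-s}](0)/P(s+\kappa)$ takes a single value $b$ at $s=1,2,\dots$. Applying (8) to $H=\eta-bv^{-\kappa}$ gives $\eta=bv^{-\kappa}$. Then $\hat\nu=\kappa\eta+v\eta'=0$.

By induction, $\Pi_n=\tilde\Pi_n$ for all $n\ge1$. The measure $\delta\Pi$ is carried by a compact subset of $[1,\infty)^2$. On that set the monomials $J_1^nJ_2^l$ with $n\ge1$, $l\ge0$ span a dense subspace of the continuous functions. So $\delta\Pi=0$, which completes the proof of Theorem 2. ∎

## 3 Discussion

### 3.1 Summary of Results

Within the model (1), the question raised in [1] has a unique answer in terms of spike statistics. If a neuron receives volleys, no choice of white noise input, membrane time constant and refractory period reproduces its interval distribution. Under the assumptions of Theorem 2, the two terms of the covariance (2) are determined separately, and so is the division of the volleys into private and common ones.

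For a multiple interaction process with at least two afferents and copy probability strictly between $0$ and $1$, the atoms of $\Lambda$ determine the normalized synaptic weight, the number of afferents, the copy probability and the rate of the mother process. All four are therefore fixed by the intervals of a single downstream cell. The binomial form need not be assumed.

### 3.2 Mechanism of Identification

Equation (11) combines two kinds of information. The functions $W_s(1)$ and $B_s(1)$ see only the finite voltage range between reset and threshold, and for that reason have order $1/2$. The function $P$ sees the whole range below threshold, where the leak confines the potential, and has order $1$. Its zeros are the negatives of the orders at which a fractional derivative of the free voltage density vanishes at threshold. They are too numerous for the local part to cancel more than a vanishing fraction of them. The poles of the interval transform thus give access to a voltage distribution that is never observed.

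For the pair, refractoriness supplies known initial conditions. When both neurons are refractory, their state can be read from the spikes. Different lags between their releases then serve as a family of controlled experiments.

### 3.3 Limitations and Possible Extensions

Background noise cannot be dropped from the theorems. If $D=0$ and $m\le1$, the potential never falls below reset after a spike. All volleys with $J\ge1$ then have the same effect, and their sizes cannot be identified. We do not know whether bounded amplitudes and positive refractory periods are necessary in Theorem 2.

The proofs require all jumps to point toward threshold. Inhibition enters only through the diffusion limit, whereas the simulations in [1] use small inhibitory pulses of finite size. Inhibitory volleys, synaptic filtering, temporal jitter, time-varying rates and connections between the recorded cells are not covered.

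The arguments also use analytic continuation and provide no stability estimate. Fine features of the amplitude distribution may require very long recordings, particularly for volleys much larger than the distance from reset to threshold. How fast quantities such as the two terms of (2) can be estimated remains open.

### 3.4 Conclusion

Threshold and reset discard most of an individual input trajectory. For noisy LIF neurons with excitatory volleys, under the assumptions stated, they discard nothing of its law. In this model, whether surplus synchrony stems from shared background or from synchronous afferents is determined by the spike statistics alone.
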